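# The Minimax Error under Mis-specified Covariates in Sparse Symmetric Blockmodels with Two or Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates can label nodes that have too few connections to be labelled by a network. Hu and Wang bound the resulting error rate by the proportion $\epsilon$ of such nodes whose covariates are mis-specified. We study how far this bound can be improved in symmetric stochastic blockmodels with bounded expected degree. Each community is matched by a covariate class up to a fraction $\epsilon$ of errors, and the errors may depend on the network. For two communities, the limiting minimax error is the smaller of $\epsilon$ and the network-only error. When the number of communities tends to infinity after the number of nodes, with a fixed ratio of connection probabilities, we find the whole minimax error curve apart from boundary cases. As $\epsilon$ varies, the curve alternates between the bound $\epsilon$ and plateaus at heights $0,1/2,2/3,\ldots$, whose number depends on the signal strength. In this limit, a network that is useless alone can raise 53% accuracy to nearly 100% and yet guarantee no improvement on 52%. Below the network-only threshold, independence between the errors and the network exactly doubles the correctable fraction. The results are information-theoretic, and our estimators are not computationally efficient.

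## 1. Introduction

Many network datasets record, together with the adjacency matrix $A$, a covariate vector $x_i$ for each node. Community detection asks for the hidden label $\ell(i)\in[K]$ of every node. When the expected degrees are bounded, the network cannot determine all labels, and it is natural to rely on the covariates.

Covariates can, however, point to the wrong community. Hu & Wang (2023) study this problem in multiscale networks, which contain both relatively dense and extremely sparse communities. Under regularity conditions, their network-adjusted covariates recover every node that is in a dense community or is correctly specified. The error rate is then at most the proportion $\epsilon$ of the remaining nodes, which they regard as lost to any method. Their formal lower bound rules out exact recovery, but it only shows an expected error rate of at least $1/n$.

This work asks when an error rate of $\epsilon$ is really unavoidable. Let $z(i)\in[K]$ be the community indicated by $x_i$, so that node $i$ is mis-specified if $z(i)\ne\ell(i)$.

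**Definition 1.** Let $C_k=\{i:\ell(i)=k\}$ and $Z_k=\{i:z(i)=k\}$. We call $z$ *$\epsilon$-accurate* for $\ell$ if
$$|C_k\cap Z_k|\ge(1-\epsilon)\max(|C_k|,|Z_k|),\qquad k\in[K].$$
A *mis-specification rule* is a conditional distribution of $z$ given $(\ell,A)$ under which $z$ is always $\epsilon$-accurate. The rule is *oblivious* if it does not depend on $A$.

Oblivious rules correspond to the conditional independence assumed by Hu and Wang. General rules allow the two sources to mislead together. In a citation network, for example, a paper with an atypical abstract may also have atypical references.

Sharp limits with conditionally independent covariates are known for exact recovery (Saad & Nosratinia, 2018; Abbe et al., 2022; Dreveton et al., 2023; Asadi et al., 2026) and for weak recovery (Deshpande et al., 2018; Gong et al., 2026). For two communities with independently flipped labels, the optimal error follows from Mossel & Xu (2016) and Yu & Polyanskiy (2022). For many communities, Banks et al. (2016) bound the network-only threshold, and Zhang et al. (2014) predict a jump in accuracy as random labels are revealed.

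Work on robustness has mainly considered corrupted edges (Liu & Moitra, 2022; Hopkins et al., 2026) or corrupted leaves of a tree (Hopkins & Li, 2024). For a single binary decision about a binary state, de Oliveira et al. (2026) show that sources with unknown dependence guarantee no more than the best of them. We know of no earlier determination of the minimax error when covariate errors depend on the network.

Our main result, Theorem 1, determines this error for a symmetric blockmodel in the limit of many communities. The signal strength enters through one number $\rho$, defined in (1). For $0<\rho<1$ the network alone is useless, and the limiting minimax error is
$$\min\Big(\epsilon,\,1-\frac1L\Big)\qquad\text{when}\qquad \frac{L-1}{L}\,\rho<\epsilon<\frac{L}{L+1}\,\rho,\quad L=1,2,\ldots$$
For $\epsilon\ge\rho$ it is $\epsilon$. Theorem 2 shows that oblivious errors can instead be corrected for all $\epsilon<\rho$. Theorem 4 shows that, with two symmetric communities, combining the sources guarantees no gain over the better one.

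The break points $\rho L/(L+1)$ are those of the generalized Singleton bound for list decoding a code of rate $1-\rho$ (Shangguan & Tamo, 2020). From that literature we borrow the mixing of several codewords that share a common part, and the agreement hypergraph (see also Alrabiah et al., 2024). Our counting of overlapping node sets follows first-moment arguments for colourings and independent sets (Achlioptas & Coja-Oghlan, 2008; Gamarnik & Sudan, 2017; Rahman & Virág, 2017). The step joining these ideas is inequality (S4). It bounds the overlap of node pairs by the overlap of nodes, and makes the upper and lower bounds meet for every $L$.

## 2. Methodology

### 2.1. Notations and background

The labels $\ell(1),\ldots,\ell(n)$ are independent and uniform on $[K]$. Given $\ell$, edges are independent, with probability $a/n$ within communities and $b/n$ between them. The constants $a,b>0$ are known and do not depend on $n$, so every community is extremely sparse. Write $m=n/K$. The *classes* of a labelling are its $K$ level sets.

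The loss and the minimax error are
$$Err_n(\hat\ell,\ell)=\frac1n\min_\pi|\{i:\pi(\hat\ell(i))\ne\ell(i)\}|,\qquad R_{n,K}=\inf_{\hat\ell}\sup_{\text{rules}}E\{Err_n(\hat\ell,\ell)\}.$$
Here $\pi$ ranges over permutations and $\hat\ell$ over randomized functions of $(A,z)$. Restricting the supremum to oblivious rules defines $R^{\rm obl}_{n,K}$. The estimator $\hat\ell=z$ shows that $R^{\rm obl}_{n,K}\le R_{n,K}\le\epsilon$.

For many communities, we fix $r>0$ with $r\ne1$ and a signal strength $\kappa>0$, and set
$$a=rb,\qquad b\,(r\log r-r+1)=\kappa K\log K,\qquad \rho=2-2/\kappa. \tag{1}$$
This covers both assortative and disassortative networks. We write $R_{n,K}\rightsquigarrow c$ if
$$\lim_{K\to\infty}\limsup_{n\to\infty}|R_{n,K}-c|=0.$$
The symbol $o(\cdot)$ and the phrase "with high probability" refer to $n\to\infty$ with $K$ fixed.

### 2.2. Correction by regular sets

Let $e(T)$ be the number of edges inside a node set $T$, and let $\Lambda=(\log K)^{2/3}$. A set $S$ has the *correct size* if $\big||S|-m\big|\le n^{2/3}$. It is *regular* if, in addition,
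$$\Big|e(T)-\frac an\binom{|T|}2\Big|\le\Lambda|T|+n^{2/3}\qquad\text{for all }T\subseteq S. \tag{2}$$
A regular set looks, from the inside, like a community.

**Algorithm 1.** Input: $A$, $z$, $\epsilon$.

1. List the labellings whose classes are all regular and for which $z$ is $\epsilon$-accurate.
2. Output any of them, or $z$ if there are none.

### 2.3. A least favourable mis-specification

Our main lower bound hides the true labels among equally plausible alternatives.

**Algorithm 2.** Input: $\ell$, $A$, a fraction $x\in[0,1)$ and an integer $L\ge1$.

1. Reveal each label independently with probability $x$. Let $\xi$ record the revealed nodes and their labels.
2. Draw $L-1$ independent labellings from the posterior distribution given $(A,\xi)$. Insert $\ell$ at a uniformly random position to obtain $\ell^1,\ldots,\ell^L$.
3. For each node independently, choose $j$ uniformly from $[L]$ and set $z(i)=\ell^j(i)$.

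Given $(A,\xi,\ell^1,\ldots,\ell^L,z)$, the position of the truth in the list is uniform. The output $z$ disagrees with each member on at most about $(1-x)(1-1/L)n$ nodes. If the members rarely agree on unrevealed nodes, no estimator can do better than this.

## 3. Theoretical guarantee

### 3.1. Minimax error with many communities

**Theorem 1 (Network-dependent mis-specification).** *Assume (1) and fix $\epsilon\in(0,1)$.*

*(i) If $\kappa>2$, then $R_{n,K}\rightsquigarrow0$.*

*(ii) If $\kappa<2$ and $\epsilon\ge\rho$, then $R_{n,K}\rightsquigarrow\epsilon$. This includes every $\epsilon$ when $\kappa\le1$.*

*(iii) If $1<\kappa<2$ and $\rho(L-1)/L<\epsilon<\rho L/(L+1)$ for an integer $L\ge1$, then*
$$R_{n,K}\rightsquigarrow\min(\epsilon,\,1-1/L).$$

*Algorithm 1 attains the limit in the cases where it is zero.*

Part (i) uses the network alone, and $\kappa=2$ is the large-$K$ form of the first-moment threshold of Banks et al. (2016). For $\kappa<2$ the network-only error tends to one, by Lemma S3 with $x=0$. Nevertheless, almost all mis-specified nodes are corrected when $\epsilon<\rho/2$, however they were chosen.

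In part (iii), the data leave at most $L$ essentially different candidates for each community. Drawing one at random gives accuracy at least $1/L$, while following the covariates gives at least $1-\epsilon$. The lower bound says that no method beats the better of these two. The plateau at height $1-1/L$ is present exactly when $\rho>1-1/L^2$.

### 3.2. Comparison with other forms of mis-specification

**Theorem 2 (Oblivious mis-specification).** *Assume (1) and fix $\epsilon\in(0,1)$. If $\epsilon<\rho$, then $R^{\rm obl}_{n,K}\rightsquigarrow0$, and Algorithm 1 attains this limit. If $\epsilon>\rho$, then $R^{\rm obl}_{n,K}\rightsquigarrow\epsilon$.*

Thus, for $1<\kappa<2$, conditional independence raises the correctable fraction from $\rho/2$ to $\rho$.

Definition 1 limits the errors in each community, whereas the parameter $\epsilon$ of Hu and Wang is an overall proportion. An overall limit alone permits no improvement.

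**Proposition 3 (Overall proportion only).** *Assume (1) with $\kappa<2$, and fix $\epsilon\in(0,1)$. Replace $\epsilon$-accuracy by the requirement $|\{i:z(i)\ne\ell(i)\}|\le\epsilon n$. Then $R_{n,K}\rightsquigarrow\epsilon$ and $R^{\rm obl}_{n,K}\rightsquigarrow\epsilon$.*

### 3.3. Statistical lower bound with two communities

Consider a Galton–Watson tree with Poisson offspring of mean $(a+b)/2$. The root has a uniform binary label, and each child keeps its parent's label with probability $a/(a+b)$. Let $e_*$ be the limit, as $h\to\infty$, of the Bayes error for the root given the tree and the labels at depth $h$.

For $K=2$, the smallest expected error rate of an estimator based on $A$ alone converges to $e_*$ (Mossel et al., 2016; Yu & Polyanskiy, 2022). Moreover, $e_*=1/2$ when $(a-b)^2\le2(a+b)$ (Evans et al., 2000).

**Theorem 4 (Two communities).** *For all fixed $a,b>0$ and $\epsilon\in(0,1)$,*
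$$\lim_{n\to\infty}R_{n,2}=\min(\epsilon,e_*).$$

**Remark 1 (Connection to multiscale networks).** Give the $n$ nodes degree parameters $n^{-1/2}$. Add dense communities of size of order $n$, with degree parameters $(C\log n/n)^{1/2}$ and correct covariates. Let each of them connect to all sparse communities with equal intensity, as in the simulations of Hu and Wang. For large $C$, degrees separate the two kinds of nodes. The new edges are independent of the sparse labels and the old edges, so our limits describe the error on the sparse nodes of this multiscale network.

**Remark 2 (Covariate distributions).** Suppose we observe independent $x_i\sim F_{z(i)}$ instead of $z$. The lower bounds remain valid for arbitrary $F_k$. The upper bounds remain valid whenever $z$ can be read from the covariates, for example when the $F_k$ have known disjoint supports.

**Remark 3 (Scope).** We do not determine the minimax error for a fixed $K\ge3$, or in the boundary cases left out of Theorems 1 and 2. We also do not know whether the gains over $\epsilon$ can be attained in polynomial time.

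## 4. Numerical illustration

Table 1 evaluates the limits in Theorems 1 and 2 at $\kappa=1.9$, where $\rho=18/19$.

| $\epsilon$ | 0.47 | 0.48 | 0.63 | 0.64 | 0.71 | 0.80 | 0.96 |
|---|---|---|---|---|---|---|---|
| Network only | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| Both sources, general rules | 0 | 0.48 | 1/2 | 0.64 | 2/3 | 0.80 | 0.96 |
| Both sources, oblivious rules | 0 | 0 | 0 | 0 | 0 | 0 | 0.96 |

*Table 1. Limiting minimax error rates, computed from the formulas.*

## Supplementary material

Sections S1–S3 assume (1). There, $K$ is taken large depending on the fixed constants, and then $n\to\infty$. The letter $C$ denotes constants independent of $K$ and $n$. In the expression $C\eta$, the constant is also independent of $\eta$. We use the convex function
$$f(y)=1-y-\frac\kappa2(1-y^2)=\frac\kappa2(1-y)(1-\rho-y). \tag{S1}$$

Some of our constructions give an admissible $z$ only with high probability. On the exceptional event we replace $z$ by $\ell$. This changes every risk by $o(1)$ and preserves obliviousness.

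### S1. Counting regular sets

**Lemma S1.** *For large $K$, all true communities are regular with high probability.*

*Proof.* The sizes are correct with high probability, and we condition on such an $\ell$. Let $T\subseteq C_k$ have size $t$. Condition (2) is automatic if $t\le n^{1/3}$. Otherwise, $e(T)$ is binomial with mean at most $at^2/(2n)$. Bennett's inequality, followed by Bernoulli's inequality, gives
$$P\{|e(T)-Ee(T)|>t\Lambda\}\le2\Big(1+\frac{2n\Lambda}{at}\Big)^{-t\Lambda/2}\le2\Big(\frac{at}{n\Lambda^2}\Big)^t.$$
There are at most $(6m/t)^t$ such sets in $C_k$. The failure probability is therefore at most
$$2K\sum_{t>n^{1/3}}\{6a/(K\Lambda^2)\}^t.$$
This tends to zero for large $K$, because $a/(K\Lambda^2)\le C(\log K)^{-1/3}$. ∎

Fix an integer $q\ge1$ and constants $c>0$ and $\eta\in(0,1)$. Put $\theta=\eta/\{2q(1+\kappa)\}$. Condition on labels $\ell$ with classes of the correct size, and fix a set $B$ with $|B|\le cm$ that does not depend on $A$.

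For a family $\mathcal S=(S_1,\ldots,S_q)$ of sets of the correct size, define
$$V=\bigcup_jS_j,\qquad s_l=\frac{|V\cap C_l|}m,\qquad H=\{l:s_l>\theta\},\qquad D=B\cup\bigcup_{l\in H}C_l,$$
$$u=\frac{|V\setminus D|}m,\qquad w=\frac1{m^2}\Big|\bigcup_jS_j\times S_j\Big|-\sum_{l\in H}s_l^2.$$
Here $u$ measures the freedom in choosing the family, and $w$ measures the pairs on which it needs an unusual edge density. Repeated sets are allowed, so smaller families are included.

Let $W$ be the set of unordered pairs that lie inside some $S_j$ and join different true communities. Let $F(\mathcal S)$ be the event
$$\Big|\sum_{\{i,i'\}\in W}(A_{ii'}-a/n)\Big|\le3\cdot2^qm\Lambda .$$

**Lemma S2.** *For large $K$ and then large $n$, the following hold.*

*(a) If all $C_l$ and all $S_j$ are regular, then $F(\mathcal S)$ occurs.*

*(b) $P\{F(\mathcal S)\}\le K^{-m(\kappa w/2-\eta)}$.*

*(c) At most $K^{m(u+\eta)}$ families have a given value of $u$.*

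*Consequently, with high probability, every family of $q$ regular sets satisfies*
$$u\ge\kappa w/2-3\eta. \tag{S2}$$

*Proof.* (a) Let $T$ be an intersection of some of the $S_j$. Apply (2) to $T$ and to each $T\cap C_l$. The sum of $A_{ii'}-a/n$ over the pairs in $T$ that join different communities has absolute value at most $2\Lambda|T|+(K+1)n^{2/3}\le3m\Lambda$. Inclusion–exclusion over the $2^q-1$ intersections proves the claim.

(b) The number $Y$ of edges in $W$ is binomial with parameters $|W|$ and $b/n$, so $E(r^Y)\le\exp\{(r-1)b|W|/n\}$. On $F(\mathcal S)$ we have $Y\log r\ge(a|W|/n)\log r-Cm\Lambda$. Markov's inequality and (1) give
$$P\{F(\mathcal S)\}\le\exp\{-\kappa|W|(\log K)/m+Cm\Lambda\}.$$
Since $\sum_{l\notin H}s_l^2\le2q\theta$, we have $2|W|\ge m^2(w-2q\theta)$. The claim follows from $\kappa q\theta\le\eta/2$ and $C\Lambda\le(\eta/2)\log K$.

(c) There are at most $2^K$ choices of $H$. As $|H|\le2q/\theta$, we have $|D|\le(c+4q/\theta)m$, so there are at most $e^{Cm}$ choices of $V\cap D$. The number of choices of $V\setminus D$ is at most
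$$\binom n{um}\le K^{um}(1+1/K)^n\le K^{um}e^m.$$
Given $V$, there are at most $2^{2q^2m}$ families. The product is at most $2^Ke^{Cm}K^{um}\le K^{m(u+\eta)}$.

Finally, $u$ takes at most $n+1$ values. By (b) and (c), the probability that $F(\mathcal S)$ occurs for some family violating (S2) is at most $(n+1)K^{-m\eta}$. Now use (a) and Lemma S1. ∎

### S2. Lower bounds

**Lemma S3.** *Suppose $\max(\rho,0)<1-x\le1$. Fix $L$ and $\gamma\in(0,1)$, and run Algorithm 2. For large $K$, every estimator based on $(A,\xi,\ell^1,\ldots,\ell^L,z)$ satisfies*
$$E(Err_n)\ge(1-x)(1-1/L)-2L\gamma-o(1).$$
*This remains true if the estimator may use more than $K$ labels.*

*Proof.* Note that $0<f(x)\le1$. Let $\tau$ be a posterior draw given $(A,\xi)$, conditionally independent of $\ell$. Then $(\tau,A,\xi)$ has the same distribution as $(\ell,A,\xi)$. Let $U$ be the set of unrevealed nodes.

*Step 1: the posterior probability of $\tau$ is small.* Let $P_\ell$ be the distribution of $A$ given $\ell$. Let $Q_\xi$ be the distribution with independent edges that uses probability $a/n$ for pairs of revealed nodes with equal labels and $b/n$ for all other pairs.

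The two distributions differ on $\{1+o_p(1)\}Km^2(1-x^2)/2$ pairs. Under $P_\ell$, each such pair contributes to the log-likelihood ratio a term with mean $\{1+o(1)\}\kappa K(\log K)/n$ and variance $O(1/n)$. Hence
$$\log\{P_\ell(A)/Q_\xi(A)\}=\frac\kappa2(1-x^2)\,n\log K+o_p(n).$$
The event $P(A\mid\xi)<e^{-n}Q_\xi(A)$ has probability at most $e^{-n}$. The posterior probability of $\ell$ is $K^{-|U|}P_\ell(A)/P(A\mid\xi)$, so with high probability it is at most $K^{-nf(x)}e^{2n}$. The same holds for $\tau$.

*Step 2: few candidates share much with $\ell$.* Condition on $(\ell,\xi)$, and let $B_k$ be the revealed part of $C_k$. We may assume that the communities have the correct size and that $|B_k|=xm+o(n)$.

Consider a labelling consistent with $\xi$, with classes $S_1,\ldots,S_K$ of the correct size. Apply Lemma S2 to each $S_k$ separately, with $q=1$, $B=B_k$ and $\eta=\gamma f(x)/5$. Write $H_k,D_k,u_k,w_k$ for the resulting objects, and put $y_k=|S_k\cap D_k|/m$. Since $B_k\subseteq S_k$,
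$$x-o(1)\le y_k\le1+o(1),\qquad u_k=1-y_k+o(1),\qquad w_k\ge1-y_k^2-o(1).$$

Call the labelling a *candidate* if $F(S_k)$ occurs for every $k$. These events involve disjoint sets of pairs and are independent. The expected number of candidates with given values of $(u_k,y_k)_{k\le K}$ is therefore at most
$$K^{m\sum_k\{f(y_k)+2\eta+o(1)\}}.$$
There are only polynomially many such values. Convexity and $f(1)=0$ give $f(y)\le f(x)\{1-(y-x)\}$ on $[x,1]$. By Markov's inequality, with high probability the number of candidates with $K^{-1}\sum_ky_k>x+\gamma$ is at most
$$K^{n\{f(x)(1-\gamma)+3\eta\}}=K^{n\{f(x)-2\eta\}}.$$

Those among them that obey the bound of Step 1 have total posterior probability at most $K^{-2\eta n}e^{2n}$, which tends to zero for large $K$. By Lemmas S1 and S2(a), $\tau$ is a candidate with high probability. Hence, with high probability, $\tau$ satisfies $K^{-1}\sum_ky_k\le x+\gamma$.

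*Step 3: the error bound.* Let $S_k$ now be the classes of $\tau$, and let $\pi$ be any permutation. If $\pi(k)\in H_k$, then $U\cap S_k\cap C_{\pi(k)}$ has at most $y_km-|B_k|$ nodes. Otherwise it has at most $\theta m\le\gamma m$ nodes. Summing over $k$ shows that, with high probability, $\tau$ and $\ell$ agree on at most $3\gamma n$ nodes of $U$ under every permutation.

The labellings $\ell^1,\ldots,\ell^L$ are conditionally independent posterior draws, so this holds for every two of them. Given an estimator, let $G_j\subseteq U$ contain the nodes it labels correctly when optimally matched to $\ell^j$. For $j\ne j'$, the labellings $\ell^j$ and $\ell^{j'}$ agree on $G_j\cap G_{j'}$ up to a permutation, however many labels the estimator uses. Therefore
$$\sum_j|G_j|\le|U|+\sum_{j<j'}|G_j\cap G_{j'}|\le|U|+3\gamma n\binom L2.$$
The truth is a uniform member of the list. The conditional expected error is thus at least $(|U|/n)(1-1/L)-2L\gamma$, which proves the lemma. ∎

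*Proof of the lower bounds in Theorem 1.* In Algorithm 2, the law of large numbers gives
$$|Z_k|=m+o_p(n),\qquad |Z_k\cap C_k|\ge\{x+(1-x)/L\}m-o_p(n).$$
So $z$ is $\epsilon$-accurate with high probability whenever $(1-x)(1-1/L)<\epsilon$. By Lemma S3, each such value of $(1-x)(1-1/L)$ with $\max(\rho,0)<1-x\le1$ is an asymptotic lower bound on $R_{n,K}$.

For (ii), take $1-x=\epsilon(1+1/L)$ and let $L\to\infty$. For (iii), the case $L=1$ is trivial. If $L\ge2$, then as $1-x$ ranges over $(\rho,1]$, the product ranges over $(\rho(1-1/L),\,1-1/L]$. The supremum of its values below $\epsilon$ is $\min(\epsilon,1-1/L)$. ∎

*Proof of the lower bound in Theorem 2.* Take $\max(\rho,0)<1-x<\epsilon$. Let $z$ equal $\ell$ on the revealed nodes, and let it be independent and uniform elsewhere. This rule is oblivious, and $z$ is $\epsilon$-accurate with high probability. Since $z$ is a randomized function of $\xi$, Lemma S3 applies for every $L$. Let $\gamma\to0$, then $L\to\infty$, and then $1-x\uparrow\epsilon$. ∎

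*Proof of Proposition 3.* The estimator $z$ gives the upper bound. For the lower bound, fix $0<\epsilon'<\epsilon$ and $\kappa<\kappa'<2$, and let $K'=\lfloor\epsilon'K\rfloor$. Set $z(i)=1$ if $\ell(i)\le K'$, and $z(i)=\ell(i)$ otherwise. The first case covers $n'=nK'/K+o_p(n)$ nodes, so this oblivious rule is admissible with high probability.

Given $z$, these $n'$ labels are independent and uniform on $[K']$, and only the edges among these nodes carry information about them. Compare this subnetwork with model (1) for $(n',K',\kappa',r)$. The edge probabilities of the latter are larger by the factor
$$\{1+o_p(1)\}\frac{\kappa'\log K'}{\kappa\log K},$$
which exceeds one for large $K$. The subnetwork can therefore be simulated from that model by deleting edges at random. Lemma S3, with $x=0$ and $L$ large, shows that the error rate on these nodes tends to one. Let $\epsilon'\uparrow\epsilon$. ∎

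### S3. Upper bounds

*Proof of the upper bounds in Theorems 2 and 1(i).* Suppose the rule is oblivious and $\epsilon<\rho$. Given $\ell$, each $Z_k$ is independent of $A$, and $|Z_k|\le|C_k|/(1-\epsilon)$. We may therefore use (S2) with $q=1$ and $B=Z_k$, for all $k$ simultaneously.

By Lemma S1, the list in Algorithm 1 is nonempty with high probability. Let $S$ be class $k$ of the output. Put $y=|S\cap D|/m$ and $s=\max_{l\in H}s_l$, with $s=0$ if $H$ is empty. Then $s\le y\le1+o(1)$ and $\sum_{l\in H}s_l^2\le sy$. So (S2) gives
$$1-y\ge\frac\kappa2(1-sy)-4\eta. \tag{S3}$$
In particular, $f(y)\ge-4\eta$. Accuracy gives $y\ge1-\epsilon-o(1)$, so $y-(1-\rho)$ is positive and bounded away from zero. By (S1), $1-y\le C\eta$, and then (S3) gives $s\ge1-C\eta$.

Each output class thus shares at least $(1-C\eta)m$ nodes with one true community. For small $\eta$ these communities are distinct, so $Err_n\le C\eta$ with high probability.

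If $\kappa>2$, use $B=\emptyset$ instead. Then $y-(1-\rho)\ge\rho-1>0$, and the same argument applies under every rule. ∎

It remains to treat Theorem 1(iii). Let $1<\kappa<2$ and $q=L+1$, and put
$$g=\rho-\frac{q\epsilon}{q-1}>0.$$
Call a labelling *typical* for $A$ if its classes are regular and, when it plays the role of $\ell$, (S2) holds with $B=\emptyset$ for all families of $q$ regular sets. The true labelling is typical with high probability.

**Lemma S4.** *Let $S_1,\ldots,S_q$ be regular sets, of which all but at most one are classes of typical labellings. Suppose some set $Z$ satisfies $|S_j\cap Z|\ge(1-\epsilon)\max(|S_j|,|Z|)$ for every $j$. Then, for large $n$, two of the $S_j$ share at least $(1-C\eta)m$ nodes.*

*Proof.* For a node $i$, let $h_i=\{j:i\in S_j\}$. For $J\subseteq[q]$, define
$$\omega(J)=\frac1m\sum_i(|h_i\cap J|-1)_+=\frac1m\Big(\sum_{j\in J}|S_j|-\Big|\bigcup_{j\in J}S_j\Big|\Big).$$
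With $m'=\max(|Z|,m-n^{2/3})$, we have
$$q(1-\epsilon)m'\le\sum_{i\in Z}|h_i|\le m'+m\,\omega([q]).$$
Since $q(1-\epsilon)-1=(q-1)(1-\rho+g)>0$, it follows that $\omega([q])/(q-1)\ge1-\rho+g-o(1)$.

Choose $J$ with $|J|\ge2$ to maximize $y=\omega(J)/(|J|-1)$. Then $y\ge1-\rho+g-o(1)$, and $\omega(J')\le y(|J'|-1)_+$ for every $J'\subseteq[q]$. Applying this to each set $J'=h_i\cap J$ gives
$$\begin{aligned}
\sum_{j\in J}|S_j|^2-\Big|\bigcup_{j\in J}S_j\times S_j\Big|
&=\sum_{i,i'}(|h_i\cap h_{i'}\cap J|-1)_+=m\sum_i\omega(h_i\cap J)\\
&\le my\sum_i(|h_i\cap J|-1)_+=m^2y^2(|J|-1).
\end{aligned} \tag{S4}$$
Let $\nu_1=|\bigcup_{j\in J}S_j|/m$ and $\nu_2=|\bigcup_{j\in J}S_j\times S_j|/m^2$. We have shown that
$$\nu_1-1=(|J|-1)(1-y)+o(1),\qquad \nu_2-1\ge(|J|-1)(1-y^2)-o(1). \tag{S5}$$

Some $S_j$ with $j\in J$ is a class of a typical labelling. Apply (S2), for that labelling, to the family indexed by $J$:
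$$\nu_1-\frac\kappa2\nu_2\ge\sum_{l\in H}\Big(s_l-\frac\kappa2s_l^2\Big)-3\eta.$$
The class $S_j$ contributes $1-\kappa/2+o(1)$ to the sum. Every other term is nonnegative, because $\kappa<2$ and $s_l\le1+o(1)$. Together with (S5), this yields $(|J|-1)f(y)\ge-4\eta$.

By (S1) and $y\ge1-\rho+g-o(1)$, we obtain $1-y\le C\eta$. Hence $\nu_1\le1+C\eta$, and any two sets indexed by $J$ have the required intersection. ∎

*Proof of the upper bound in Theorem 1(iii).* If $L=1$, apply Lemma S4 to $C_k$ and class $k$ of the output of Algorithm 1, with $Z=Z_k$. This gives $Err_n\le C\eta$ with high probability, uniformly over rules.

For general $L$, the rules and the randomized estimators each form a finite product of simplices, and the risk is bilinear. By the minimax theorem, it suffices to give an estimator for each rule, with a bound that is uniform over rules. We use a draw from the posterior distribution given $(A,z)$.

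Fix $M>L$, and let $\tau^1,\ldots,\tau^M$ be conditionally independent posterior draws. Each $(\tau^j,A,z)$ is distributed as $(\ell,A,z)$. So $z$ is $\epsilon$-accurate for all the draws, and all are typical with probability $1-o(1)$, uniformly over rules.

Fix $k$, and join $j$ to $j'$ if the $k$th classes of $\tau^j$ and $\tau^{j'}$ share at least $(1-C\eta)m$ nodes. When all draws are typical, Lemma S4 shows that this graph on $[M]$ has no independent set of size $L+1$. By Turán's theorem, it has at least $M(M/L-1)/2$ edges. By exchangeability, vertices 1 and 2 are joined with probability at least $(M/L-1)/(M-1)-o(1)$.

The pair $(\tau^1,\tau^2)$ has the same distribution as the truth and the estimator. Summing over $k$ gives
$$E(Err_n)\le1-(1-C\eta)\frac{M/L-1}{M-1}+o(1).$$
Let $n\to\infty$, then $K\to\infty$, and then $M\to\infty$ and $\eta\to0$. The bound becomes $1-1/L$. Together with $R_{n,K}\le\epsilon$, this completes the proof of Theorem 1. ∎

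### S4. Proof of Theorem 4

The upper bound follows by using either $z$ or the optimal network-only estimator. We prove the lower bound in three steps.

*Step 1: errors on the tree.* On the tree of Section 3.3, reveal each label independently with probability $t$. For $h\ge1$, let $\bar e_h(t)$ be the Bayes error for the root given the tree and the revealed labels at depths less than $h$. Let $\underline e_h(t)$ be the error when all labels at depth $h$ are also given.

Both functions are continuous and nonincreasing on $[0,1]$. As $h$ grows, $\bar e_h$ decreases, and $\underline e_h$ increases by the Markov property.

Theorem 1 of Yu & Polyanskiy (2022) shows that, with nontrivial symmetric side information, the belief propagation recursion converges weakly to the same fixed point from every nontrivial symmetric initial distribution. Hence $\bar e_h(t)$ and $\underline e_h(t)$ have a common limit $e_\infty(t)$ for every $t>0$.

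This limit is both an infimum and a supremum of continuous functions, so it is continuous on $(0,1]$. Also $e_\infty(1)=0$ and
$$\sup_{t>0}e_\infty(t)=\sup_h\underline e_h(0)=e_*.$$
Given $0<v<\min(\epsilon,e_*)$, we can therefore choose $t$ and $h$ with $e_\infty(t)=v$ and $\bar e_h(t)<\epsilon$.

*Step 2: the rule.* In the network, let $\xi$ reveal each label independently with probability $t$. Let $z(i)$ be the Bayes decision that defines $\bar e_h(t)$, applied to the depth-$h$ neighbourhood of $i$. Use a fair coin in case of a tie, or if the neighbourhood is not a tree.

The empirical distribution of labelled neighbourhoods converges in probability to that of the tree (van der Hofstad, 2024, Chapter 3). By the symmetry of the two labels,
$$|Z_k|=n/2+o_p(n),\qquad |Z_k\cap C_k|=\{1-\bar e_h(t)\}n/2+o_p(n).$$
So $z$ is $\epsilon$-accurate with high probability. Every estimator based on $(A,z)$ is a randomized function of $(A,\xi)$.

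*Step 3: the error of any estimator.* Reveal the labels in a further independent random set, raising the total revealing probability to some $t'>t$. Name the estimator's two classes so as to fit this set best. The renamed estimator has error rate $Err_n+o_p(1)$, with no minimization over permutations.

Fix $h'$ and a node $i$, and also reveal all labels at distance at least $h'$ from $i$. With high probability, the depth-$h'$ neighbourhood is a tree, and it has $O_p(1)$ nodes. The posterior distribution of its unrevealed labels is the tree posterior reweighted by factors from non-edges. The community sizes differ by $O_p(n^{1/2})$, so changing these labels multiplies the product of those factors by
$$\Big(\frac{1-a/n}{1-b/n}\Big)^{O_p(n^{1/2})}=1+o_p(1).$$
Node $i$ is therefore mislabelled with probability at least $\underline e_{h'}(t')-o(1)$. Averaging over nodes gives $\liminf_nR_{n,2}\ge\underline e_{h'}(t')$. Let $h'\to\infty$, then $t'\downarrow t$, and then $v\uparrow\min(\epsilon,e_*)$. ∎
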